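# Testability of Causal Direction with a Single Instrument in Additive Nonlinear, Non-Constant Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of instrument validity take for granted which of two variables is the treatment. We ask whether the data can decide this: can the same variable be an instrument both for $X\to Y$ and for $Y\to X$? We study the additive nonlinear, non-constant effects model with arbitrarily dependent errors, assuming neither completeness nor the exclusion restriction. For a continuous instrument and a twice continuously differentiable error density vanishing at infinity, a reverse model exists if and only if the instrument merely translates the pair $(X,Y)$. For a valid instrument, this means that the effect is linear, with no exceptional nonlinear families. For a discrete instrument, the threshold is three values. Three values determine the direction of every strictly convex or concave effect, with no smoothness of the density. Under regularity conditions on the density, they do so for every effect whose derivative is not periodic. By contrast, for every smooth effect with non-constant increments, some error distribution makes a binary instrument valid in both directions. The proofs identify reverse models with area-preserving maps of the plane that leave a density invariant.

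## 1. Introduction

An instrumental variable (IV) $Z$ allows one to estimate the effect of a treatment $X$ on an outcome $Y$ when the two share unmeasured causes $\mathbf U$. It must influence $X$ (*relevance*), be independent of $\mathbf U$ (*exogeneity*), and reach $Y$ only through $X$ (*exclusion restriction*). These requirements presuppose that $X$ is the cause. If the true chain is $Z\to Y\to X$, then $Z$ is still associated with both variables and may even be randomized, yet an IV analysis reports an effect that does not exist. Such reverse causation is a standing concern in Mendelian randomization.

Instrument validity has testable implications for a discrete treatment (Pearl, 1995), but not for an unrestricted continuous one (Gunsilius, 2021). Additive structure restores some of them (Chu et al., 2001). Guo et al. (2024) study the Additive NonlInear, Non-Constant Effects (ANINCE) model. They propose the Auxiliary-based Independence Test (AIT) condition, which requires an auxiliary variable $Y-h(X)$ to be independent of $Z$. Guo et al. (2026) extend the idea to sets of instruments, and Delbianco (2026) tests exclusion with fourth-order cumulants. All of these works treat the direction as known.

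A separate literature infers the direction from functional form. Without confounding, additive noise models are identifiable outside a short list of exceptional families (Hoyer et al., 2008; Zhang and Hyvärinen, 2009; Peters et al., 2014). Breunig and Burauel (2021) turn this into a test of reverse causality. With confounding, linear non-Gaussian methods need the confounders to act linearly (Salehkaleybar et al., 2020), or exclude confounding between a variable and its direct effect (Wang and Drton, 2023). The nonlinear method of Maeda and Shimizu (2021) leaves confounded pairs unoriented.

Closest to our setting are methods that use an external variable. Hemani et al. (2017) compare the correlations of $Z$ with $X$ and with $Y$, a comparison that confounding can overturn. Rothenhäusler et al. (2015) identify confounded linear systems from three environments, provided these change the variances of uncorrelated shift interventions. An additive instrument shifts only locations, and in a linear system it carries no information about direction.

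We show that nonlinearity supplies this information, and we determine how many instrument values are needed. To our knowledge, no earlier result orients a confounded pair from one instrument for every nonlinear effect. Our contributions are as follows.

1. For a continuous instrument, we give a necessary and sufficient condition for a reverse model to exist (Theorem 1). For a valid instrument, the condition is linearity (Corollary 1). No genericity or non-Gaussianity is assumed.
2. We show that three instrument values suffice, under regularity conditions on the error density (Theorem 2) or a shape condition on the effect (Theorem 3).
3. We show that two values cannot guarantee identification, however nonlinear the effect is (Theorem 4). This uses Moser's twist theorem.
4. We give a consistent test of direction with finite-sample level (Theorem 5).

Section 2 sets up the model. Section 3 introduces a joint version of the AIT condition and states the main results. Section 4 gives the test, and Section 5 concludes. The longer proofs are in Appendix A.

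## 2. Preliminaries

### 2.1 Notations

The variables $X,Y,Z$ are real-valued, $\mathcal Z$ is the support of $Z$, and $\perp\!\!\!\perp$ denotes independence. *Smooth* means $C^\infty$. For functions $b,c:\mathbb R\to\mathbb R$, the *vertical* and *horizontal shears* are
$$V_b(x,y)=(x,\;y+b(x)),\qquad H_c(x,y)=(x+c(y),\;y).$$
For smooth $b$ and $c$, both are diffeomorphisms of the plane with Jacobian determinant one.

### 2.2 Additive Nonlinear, Non-Constant Effects Model

We use the ANINCE model of Guo et al. (2024) with an exogenous candidate instrument:
$$X=g(Z)+\delta,\qquad Y=f(X,Z)+\epsilon,\qquad Z\perp\!\!\!\perp(\delta,\epsilon), \tag{1}$$
where $g$ and $f$ are smooth. In their formulation, $\delta=\varphi_X(\mathbf U)+\varepsilon_X$ and $\epsilon=\varphi_Y(\mathbf U)+\varepsilon_Y$ with independent noise terms. We do not use this decomposition, so the dependence between $\delta$ and $\epsilon$ is arbitrary. The errors need not be centered.

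The model is *separable* if $f(x,z)=f_0(x)+g_Y(z)$. The variable $Z$ is a *valid IV* if, in addition, $g_Y=0$ and $g$ is not constant on $\mathcal Z$. The valid case is the triangular model of Newey et al. (1999) with errors independent of the instrument.

**Assumption 1 (Error Density).** The pair $(\delta,\epsilon)$ has a density $p(d,e)$ that tends to zero as $|d|+|e|\to\infty$.

This assumption is in force throughout. It holds for every $\mathbf U$, $\varphi_X$ and $\varphi_Y$ if $\varepsilon_X$ and $\varepsilon_Y$ have bounded densities vanishing at infinity.

**Definition 1 (Effective Levels).** Let $a_z(d)=f(g(z)+d,z)$. Two values $z,z'\in\mathcal Z$ are *equivalent* if $a_z-a_{z'}$ is constant on the support of $\delta$. The number $N$ of equivalence classes is the *number of effective levels* of $Z$.

Given $Z=z$, we have $(X,Y)=(g(z)+\delta,\ a_z(\delta)+\epsilon)$. Equivalent values therefore give conditional laws that are translates of each other.

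**Our Goal.** We seek to determine when the law of $(Z,X,Y)$ generated by (1) is also generated by a *reverse model*
$$Y=\tilde g(Z)+\tilde\delta,\qquad X=\tilde f(Y,Z)+\tilde\epsilon,\qquad Z\perp\!\!\!\perp(\tilde\delta,\tilde\epsilon), \tag{2}$$
with smooth $\tilde g,\tilde f$. We let $\tilde f$ depend on $Z$, so ruling out (2) is stronger than showing that $Z$ is not a valid IV for $Y\to X$.

## 3. Joint AIT Condition and Its Implications for Causal Direction

We first state the condition and restate it geometrically. We then treat continuous, three-valued and binary instruments in turn.

### 3.1 Joint AIT Condition

**Definition 2 (Joint AIT Condition).** We say that $\{X,Y\|Z\}$ satisfies the *joint AIT condition* if there are smooth $g,f$ such that the pair $(X-g(Z),\,Y-f(X,Z))$ is independent of $Z$. Model (1) is *reversible* if $\{Y,X\|Z\}$ also satisfies this condition, that is, if (2) holds.

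For a valid IV, the second entry of the pair is the auxiliary variable of Guo et al. (2024), up to centering. The first entry is the first-stage residual.

**Motivating Examples.** Neither entry alone determines the direction. Let $Z$ be standard normal.

* *The AIT condition can hold in the wrong direction.* Let
$$X=Z+U+\varepsilon_X,\qquad Y=X+\sin X+U+\varepsilon_Y.$$
Here $U$ and $\varepsilon_Y$ are standard normal, and $\varepsilon_X$ is a standard normal plus a uniform variable on $[-\pi,\pi]$, all independent. Given $(Z,U,\varepsilon_Y)$, the variable $X$ is uniform modulo $2\pi$. Hence $X-Y\perp\!\!\!\perp Z$. The completeness condition of Guo et al. (2024) fails in this example.

* *The first stage can hold in the wrong direction.* Let $S_1,S_2$ be independent and identically distributed positive stable variables of index $1/2$. Put $\delta=\log(S_2/S_1)$, $\epsilon=\log S_1$, and
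$$X=Z+\delta,\qquad Y=\log(1+e^X)+\epsilon=\log(S_1+e^ZS_2).$$
By stability, $Y-2\log(1+e^{Z/2})\perp\!\!\!\perp Z$.

Theorem 1 will show that neither model is reversible.

To restate reversibility, fix candidate functions $\tilde g,\tilde f$ and a base value $z_0\in\mathcal Z$. Define
$$
\begin{aligned}
\rho(x,y)&=p\big(x,\;y+\tilde g(z_0)-a_{z_0}(x)\big),\\
b_z(x)&=a_z(x)-a_{z_0}(x)-\tilde g(z)+\tilde g(z_0),\\
c_z(y)&=g(z)-g(z_0)-\tilde f(y+\tilde g(z),z)+\tilde f(y+\tilde g(z_0),z_0),\\
\Phi_z&=H_{c_z}\circ V_{b_z}.
\end{aligned} \tag{3}
$$

**Lemma 1 (Reversibility as Invariance).** The functions $\tilde g,\tilde f$ give a reverse model if and only if $\rho\circ\Phi_z=\rho$ almost everywhere for every $z\in\mathcal Z$. If $p$ is continuous, the equality then holds everywhere.

*Proof.* The vector $M=(\delta,\ a_{z_0}(\delta)+\epsilon-\tilde g(z_0))$ has density $\rho$ and is independent of $Z$. Put $\tilde\delta=Y-\tilde g(Z)$ and $\tilde\epsilon=X-\tilde f(Y,Z)$. Substitution gives $V_{b_Z}(M)=(\delta,\tilde\delta)$, and then
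$$\Phi_Z(M)=\big(\tilde\epsilon+\tilde f(\tilde\delta+\tilde g(z_0),z_0)-g(z_0),\ \tilde\delta\big).$$
The right side is a fixed bijective function of $(\tilde\delta,\tilde\epsilon)$. Thus (2) holds exactly when the law of $\Phi_z(M)$ is the same for almost every $z$. By continuity in $z$, this is equivalent to the law being the same for all $z\in\mathcal Z$. The claim follows because $\Phi_{z_0}$ is the identity and each $\Phi_z$ has Jacobian one. ∎

A composition of a vertical and a horizontal shear is a generalized form of the standard map of Hamiltonian dynamics (Chirikov, 1979). Lemma 1 says that a reverse model is a family of such maps with a common invariant probability density.

**Proposition 1 (Non-Testability with One Effective Level).** If $N=1$, the model is reversible. If $Z$ is a valid IV and $f_0(x)=\beta x$ with $\beta\ne0$, then $Z$ is also a valid IV for $Y\to X$.

*Proof.* Fix $d_0$ in the support of $\delta$, and take $\tilde g(z)=a_z(d_0)$ and $\tilde f(y,z)=g(z)$. Then $(\tilde\delta,\tilde\epsilon)=(a_{z_0}(\delta)-a_{z_0}(d_0)+\epsilon,\ \delta)$ is independent of $Z$. In the linear case, write $Y=\beta g(Z)+(\beta\delta+\epsilon)$ and $X=Y/\beta-\epsilon/\beta$. ∎

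### 3.2 Implications for Continuous Instruments

For a continuous instrument, Proposition 1 describes the only obstruction.

**Theorem 1 (Necessary and Sufficient Condition for Reversibility).** Suppose that $\mathcal Z$ is a nondegenerate interval and $p$ is $C^2$. Then model (1) is reversible if and only if $N=1$.

**Corollary 1 (Only Linear Effects Are Reversible).** Suppose in addition that the model is separable and $g$ is not constant on $\mathcal Z$. Then it is reversible if and only if $f_0'$ is constant on the support of $X$.

*Proof.* See Appendix A.1 for both statements. ∎

The interval may be arbitrarily short. If $\varepsilon_X$ and $\varepsilon_Y$ are nondegenerate Gaussian, for example, the conditions on $p$ hold for every confounder. Unlike the unconfounded classification of Zhang and Hyvärinen (2009), this one has no nonlinear exceptions.

### 3.3 Implications for Instruments with Three Values

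Theorem 1 is proved by differentiating in $z$, which is impossible for an instrument such as a genotype. We give two substitutes. The first restricts the errors and leaves the effect free.

**Assumption 2 (Regular Mode).**

(i) The density $p$ is $C^2$, the set $\{p>0\}$ is connected, and $p$ is not constant on any vertical segment in that set.

(ii) The maximum of $p$ is attained at exactly one point, where the Hessian is nonsingular.

Nondegenerate Gaussian $\varepsilon_X,\varepsilon_Y$ make $p$ positive and real-analytic, so (i) then holds for every confounder. Part (ii) permits any number of lower local maxima.

**Theorem 2 (At Most Two Effective Levels).** Under Assumption 2, every reversible model has $N\le2$.

*Proof.* The maps $\Phi_z$ rotate the small level curves around the mode. A chord argument shows that at most one nontrivial rotation is possible, and a continuation argument makes the conclusion global. See Appendix A.2 for the complete proof. ∎

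**Corollary 2 (Three Values Suffice).** Suppose that Assumption 2 holds, $\delta$ has support $\mathbb R$, and the model is separable with $f_0'$ not periodic. If $g$ takes at least three values on $\mathcal Z$, the model is not reversible.

*Proof.* If $z$ and $z'$ are equivalent, then $f_0'$ is invariant under translation by $g(z)-g(z')$. Hence $g(z)=g(z')$, and so $N\ge3$. ∎

The second substitute restricts the effect and needs only Assumption 1. The density may be discontinuous or flat.

**Theorem 3 (Convex, Concave and Polynomial Effects).** A separable model is not reversible in either of the following cases:

(i) $f_0'$ is strictly monotone on an interval containing the support of $X$, and $g$ takes at least three values on $\mathcal Z$;

(ii) $f_0$ is a polynomial of degree $r\ge2$, and $g$ takes at least $2r-1$ values on $\mathcal Z$.

*Proof.* See Appendix A.3. ∎

### 3.4 Implications for Binary Instruments

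The bound in Theorem 2 is attained.

**Example 1 (A Binary Instrument Valid in Both Directions).** Let $Z\in\{-1,1\}$. Let $(U_1,U_2)$ be independent of $Z$, with density proportional to $(1+u_1^2+u_2^2)^{-5}$. Consider
$$X=Z+U_1,\qquad Y=X+\tfrac12(X^2-1)+\big(U_2-U_1-\tfrac12U_1^2\big).$$
Assumption 2 holds and $N=2$. Put $\tilde\delta=ZU_1+U_2$ and $\xi=U_1-ZU_2$. By spherical symmetry, $(\tilde\delta,\xi)\perp\!\!\!\perp Z$. Using $Z^2=1$, we obtain
$$Y=Z+\tilde\delta,\qquad X=Y+\tfrac14(Y^2-1)+\big(\tfrac12\xi-\tilde\delta-\tfrac14\tilde\delta^2\big).$$
Thus $Z$ is a valid IV in both directions.

Both models also admit nondegenerate independent noise terms. In the coordinates $(u_1,u_2)$, the operators $\partial_d$ and $\partial_e$ have affine coefficients, so each derivative of $p$ is bounded by a multiple of $p$. For small $s$, the function $(1-s^2\partial_d^2)(1-s^2\partial_e^2)p$ is therefore a probability density. Adding independent Laplace noise of scale $s$ to each coordinate returns $p$. The reverse errors are treated in the same way.

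The example relies on the fact that a quadratic has linear increments. The next theorem shows that the failure is far more general.

**Theorem 4 (Non-Testability with a Binary Instrument).** Let $\mathcal Z=\{0,1\}$. Let $f_0$ and $g$ be smooth functions such that
$$\Delta(d)=f_0(g(1)+d)-f_0(g(0)+d)$$
is not constant on $\mathbb R$. Then there is a continuous, compactly supported error density for which the model $X=g(Z)+\delta$, $Y=f_0(X)+\epsilon$ has $N=2$, and $Z$ is also a valid IV for $Y\to X$. The reverse effect can be chosen to be a polynomial of degree at most four.

*Proof.* See Appendix A.4. ∎

Theorems 3 and 4 together give an exact count. For each smooth strictly convex or concave effect, three is the least number of first-stage values that determines the direction for all errors satisfying Assumption 1.

**Remark 1.** Theorem 4 is a worst-case statement. A reverse model forces the conditional laws of $Y$ given $Z$ to be translates of each other, so many particular models with a binary instrument are not reversible. We do not claim that the density in Theorem 4 is differentiable or contains nondegenerate independent noise terms. Example 1 has both properties.

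## 4. Practical Implementation of the Joint AIT Condition

We test the direction $Y\to X$ by minimizing a dependence measure over candidate reverse models, in the manner of Anderson and Rubin (1949). The measure is the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2008), which Saengkyongam et al. (2022) minimize for IV estimation.

Let $(\tilde g_\vartheta,\tilde f_\vartheta)$ be smooth functions depending continuously on $\vartheta$ in a compact set $\Theta\subset\mathbb R^k$. Put
$$R_\vartheta=\big(Y-\tilde g_\vartheta(Z),\ X-\tilde f_\vartheta(Y,Z)\big).$$
From $n$ independent observations, form the Gram matrices $K_\vartheta$ of $R_\vartheta$ and $K_Z$ of $Z$, using fixed Gaussian kernels with unit diagonal. With $P=I-n^{-1}\mathbf 1\mathbf 1^\top$, let
$$T_n=\min_{\vartheta\in\Theta}\ n^{-2}\operatorname{tr}(K_\vartheta PK_ZP).$$
The test rejects $Y\to X$ when $T_n>1/(n\alpha)$.

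**Theorem 5 (Level and Power).**

* **Type I error.** If (2) holds for some $\vartheta\in\Theta$, the rejection probability is at most $\alpha$ for every $n$.
* **Type II error.** If the data follow a model (1) that is not reversible, the rejection probability tends to one.

*Proof.* See Appendix A.5. ∎

The test needs no sample splitting, and $\vartheta$ need not be identified. Its threshold is conservative, and we have not studied its finite-sample power.

## 5. Conclusions

A single exogenous variable can orient a confounded pair in the ANINCE model, even if it affects the outcome directly. In the separable model with a smooth error density, a continuous instrument fails to do so only for linear effects. Three values suffice under the conditions of Corollary 2 or Theorem 3(i), and two do not.

Two questions remain open. We do not know whether Assumption 2(ii) can be dropped from Theorem 2. We also do not know whether the original AIT condition, combined with completeness, determines the direction without the first-stage residual.

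## Appendix A. Proofs

We begin with two quoted results and a classical lemma.

**Theorem A (Sard, 1942).** The critical values of a $C^2$ function $\mathbb R^2\to\mathbb R$ have Lebesgue measure zero.

**Theorem B (Birkhoff Normal Form and Twist Theorem; Moser, 1962; Moser, 1973, Chapter II).** Let $\Phi$ be a smooth area-preserving diffeomorphism of the plane. Suppose it has a fixed point with eigenvalues $\lambda,\bar\lambda$, where $|\lambda|=1$ and $\lambda^j\ne1$ for $j=1,\dots,4$. In a suitable smooth complex coordinate,
$$\Phi(w)=\lambda w+\beta w^2\bar w+O(|w|^4).$$
If $\beta\ne0$, every neighborhood of the fixed point contains uncountably many pairwise disjoint invariant simple closed curves that surround it.

The coefficient $\beta$ can be computed in any real-linear coordinate $w$ in which the linear part of $\Phi$ is $\lambda w$. It equals the Taylor coefficient of $w^2\bar w$ plus a term depending only on $\lambda$ and the quadratic coefficients (Kuznetsov, 2004, Section 4.7).

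For $\rho\in C^2$, consider the differential equation
$$\dot x=\partial_y\rho,\qquad \dot y=-\partial_x\rho. \tag{4}$$
Its solutions are unique, are $C^2$, and stay on level sets of $\rho$. A simple closed level curve without critical points is a periodic orbit. The next lemma is the standard starting point of the theory of integrable maps (see Veselov, 1991).

**Lemma 2.** Let $\Phi=H_c\circ V_b$ be smooth, with $\rho\circ\Phi=\rho$.

(a) The fixed points of $\Phi$ are the points with $b(x)=c(y)=0$. A solution of (4) through a fixed point consists of fixed points.

(b) If $\Phi$ maps a periodic orbit $(x(s),y(s))$ into itself, it acts there as a time shift $s\mapsto s+\theta$. In particular,
$$y(s+\theta)-y(s)=b(x(s))\quad\text{for all }s. \tag{5}$$

*Proof.* The vector field in (4) is $J\nabla\rho$ with $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Invariance gives $\nabla\rho=D\Phi^\top(\nabla\rho\circ\Phi)$. Since $\det D\Phi=1$, we have $D\Phi\,J\,D\Phi^\top=J$. Hence $D\Phi\,J\nabla\rho=(J\nabla\rho)\circ\Phi$, so $\Phi$ maps solutions to solutions. Both claims follow from uniqueness and the formula
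$$\Phi(x,y)=\big(x+c(y+b(x)),\ y+b(x)\big).\qquad ∎$$

### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Sufficiency is Proposition 1. Suppose that the model is reversible, and take any base value $z_0$ in the interior of $\mathcal Z$.

The function $\rho$ is $C^2$ and vanishes at infinity. Let $\eta>0$ be a regular value and $\Gamma$ a component of $\{\rho=\eta\}$. It is compact, so it is a periodic orbit $(x(s),y(s))$ of some period $T$.

For $w\in\Gamma$, the path $z\mapsto\Phi_z(w)$ stays in $\{\rho=\eta\}$ and passes through $w$. It therefore stays in $\Gamma$. By Lemma 2,
$$y(s+\theta(z))-y(s)=b_z(x(s)),$$
where $\theta$ can be chosen continuous with $\theta(z_0)=0$. The function $\theta$ is $C^2$, because $\Phi_z$ is smooth in $z$ and the orbit is a $C^2$ immersion.

Let $B_j=\partial_z^jb_z|_{z=z_0}$, and write $\theta',\theta''$ for the derivatives at $z_0$. Differentiating once and twice in $z$ gives
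$$\theta'\dot y(s)=B_1(x(s)),\qquad \theta''\dot y(s)+\theta'^2\,\ddot y(s)=B_2(x(s)). \tag{6}$$

Suppose that $\theta'\neq0$. Eliminating $\dot y$ from (6) gives $\ddot y=B_3(x)$ for a continuous function $B_3$. Differentiating the first identity in $s$ gives $\ddot y=B_1'(x)\dot x/\theta'$. Therefore
$$\int_0^T\ddot y^{\,2}\,ds=\frac1{\theta'}\int_0^TB_3(x(s))\,B_1'(x(s))\,\dot x(s)\,ds=0,$$
since the last integrand is the derivative of a periodic function. Thus $y$ is affine and periodic, hence constant. This is impossible on a simple closed curve.

So $\theta'=0$, and (6) shows that $B_1$ vanishes on the projection of $\Gamma$ to the first axis.

Now take any $d$ for which $p(d,\cdot)$ is not identically zero. Then $\rho(d,\cdot)$ takes all sufficiently small positive values, and one of them is regular by Theorem A. Hence $B_1(d)=0$. Such points $d$ are dense in the support of $\delta$, so
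$$\partial_z\big[a_z(d)-\tilde g(z)\big]\Big|_{z=z_0}=0$$
for all $d$ in that support. As $z_0$ was an arbitrary interior point, $a_z(d)-a_{z'}(d)=\tilde g(z)-\tilde g(z')$ for all $z,z'\in\mathcal Z$ and all such $d$. Thus $N=1$. ∎

*Proof of Corollary 1.* Let $I=g(\mathcal Z)$, a nondegenerate interval, and let $S$ be the support of $\delta$. The support of $X$ is the closure of $I+S$.

If $N=1$, then $f_0(t+d)-f_0(t'+d)$ does not depend on $d\in S$ for $t,t'\in I$. Hence $f_0'(t+d)=\mu(t)$ on $I\times S$ for some function $\mu$. The set $S$ contains an open interval. Differentiating in $d$ there gives $\mu'(t)=f_0''(t+d)=0$, so $f_0'$ is constant on $I+S$.

Conversely, if $f_0'=\beta$ on $I+S$, then $f_0(t+d)-f_0(t'+d)=\beta(t-t')$, and $N=1$. ∎

### A.2 Proof of Theorem 2: At Most Two Effective Levels

**Lemma 3 (Chord Lemma).** Let $(x(s),y(s))$ be a continuous $T$-periodic parametrization of a strictly convex closed curve, injective on $[0,T)$. There is at most one $\theta\in(0,T)$ for which $F_\theta(s)=y(s+\theta)-y(s)$ is a function of $x(s)$.

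*Proof.* Let $y$ be largest at $s=0$ and smallest at $s=m\in(0,T)$. Each intermediate height $h$ is attained at exactly two times, $\sigma_1(h)\in(0,m)$ and $\sigma_2(h)\in(m,T)$. Both are continuous in $h$, with $\sigma_1$ strictly decreasing and $\sigma_2$ strictly increasing. Thus $\ell=\sigma_2-\sigma_1$ increases continuously from $0$ to $T$.

It follows that $F_\theta$ has exactly two zeros in $[0,T)$:
$$s_1(\theta)=\sigma_1(\ell^{-1}(\theta)),\qquad s_2(\theta)=\sigma_2(\ell^{-1}(T-\theta)).$$
Both are strictly decreasing in $\theta$. Since $F_\theta$ has integral zero over a period, it has opposite signs on the two arcs between its zeros.

Suppose that $F_\theta$ is a function of $x$. Its two zeros cannot be the leftmost and rightmost points of the curve, because a vertical chord would then join points of opposite sign. So one zero is an endpoint of a nondegenerate vertical chord. The other endpoint is also a zero. Hence the chord from $s_1(\theta)$ to $s_2(\theta)$ is vertical.

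If this held for two values $\theta<\theta'$, then
$$s_1(\theta')<s_1(\theta)<s_2(\theta')<s_2(\theta).$$
Chords of a convex curve with interlacing endpoints intersect, whereas distinct vertical chords do not. ∎

**Lemma 4 (Continuation).** Let $\rho$ be a density satisfying Assumption 2(i), and let a smooth $\Phi=H_c\circ V_b$ preserve it. Suppose that $b$ and $c$ vanish on nondegenerate intervals $I_1$ and $I_2$, respectively, and that $I_1\times I_2$ meets $G=\{\rho>0\}$. Then $b$ vanishes on the projection of $G$ to the first axis.

*Proof.* Enlarge $I_1$ and $I_2$ to maximal intervals of zeros, which are closed. If $I_1=\mathbb R$, we are done.

Otherwise, let $x_1$ be a finite endpoint of $I_1$. Each point $(x_1,y)$ with $y\in I_2$ is fixed by $\Phi$. If $\partial_y\rho\ne0$ at such a point, the solution of (4) through it has $\dot x\ne0$. By Lemma 2(a), $b$ would then vanish near $x_1$, contradicting maximality. So $\rho$ is constant on $\{x_1\}\times I_2$, and Assumption 2(i) forces the constant to be zero.

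The same argument for $c$ shows that $\rho$ is constant on every horizontal edge of $I_1\times I_2$. Such an edge meets a vertical edge, so $\rho$ vanishes on it too.

Thus $\rho=0$ on the whole boundary of $I_1\times I_2$. Since $G$ is connected, $G\subset I_1\times I_2$. ∎

*Proof of Theorem 2.* Take any $z_0,z_1,z_2\in\mathcal Z$, with $z_0$ as the base value. We show that two of them are equivalent.

**Step 1: Two of the maps agree on a curve.** Smooth vertical shears preserve Assumption 2, so $\rho$ satisfies it. Its unique maximizer $o$ is fixed by every $\Phi_z$.

Choose a disc $D$ around $o$ on which the Hessian of $\rho$ is negative definite. For $\eta$ slightly below $\rho(o)$, the set $\Gamma=D\cap\{\rho=\eta\}$ is a strictly convex closed curve around $o$ without critical points. It shrinks to $o$ as $\eta\uparrow\rho(o)$. We can therefore choose $\eta$ so that each $\Phi_{z_j}$ maps $\Gamma$ into $D$, and hence into $\Gamma$.

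By Lemma 2(b), $\Phi_{z_j}$ acts on $\Gamma$ as a time shift $\theta_j\in[0,T)$ satisfying (5). By Lemma 3, the $\theta_j$ take at most one nonzero value. So two of the three maps, say $\Phi_z$ and $\Phi_{z'}$, agree on $\Gamma$.

Consequently $b_z=b_{z'}$ on the first projection $I_1$ of $\Gamma$, and $c_z=c_{z'}$ on its second projection $I_2$. Note that $o\in I_1\times I_2$.

**Step 2: Continuation.** By (3), changing the base value to $z'$ replaces $(b_z,c_z,\rho)$ by
$$\big(b_z-b_{z'},\ \ c_z-c_{z'},\ \ \rho\circ V_{-b_{z'}}\big). \tag{7}$$
The new density satisfies Assumption 2(i). It is positive at $o$, because $\Phi_{z'}(o)=o$ implies $V_{b_{z'}}(o)=o$. Lemmas 1 and 4 now give $b_z=b_{z'}$ on the support of $\delta$. Hence $z$ and $z'$ are equivalent. ∎

### A.3 Proof of Theorem 3: Convex, Concave and Polynomial Effects

Suppose that the model is reversible. Choose $\eta>0$ so that $K=\{\rho>\eta\}$ has positive area. By Assumption 1, $K$ is bounded. By Lemma 1, each $\Phi_z$ preserves the uniform law on $K$. If $(D,W)$ has this law, then
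$$W+b_z(D)\ \text{ has the same law as }\ W\quad\text{for all }z\in\mathcal Z. \tag{8}$$

*Case (i).* Replacing $Y$ by $-Y$ if necessary, assume that $f_0'$ is increasing. Choose values with $g(z_-)<g(z_0)<g(z_+)$, using $z_0$ as the base value, and write $b_\pm=b_{z_\pm}$. On the smallest closed interval $I$ containing the support of $D$, we have $b_+'>0$ and $b_-'<0$.

Let $x_{\rm top}$ and $x_{\rm bot}$ be the first coordinates of a highest and a lowest point of the compact support of $(D,W)$. By (8) and continuity,
$$b_\pm(x_{\rm top})\le0\le b_\pm(x_{\rm bot}).$$
Monotonicity of $b_+$ gives $x_{\rm top}\le x_{\rm bot}$, and that of $b_-$ gives the opposite inequality. So both equal a point $x_*$ with $b_+(x_*)=b_-(x_*)=0$.

Put $\kappa=-b_+'(x_*)/b_-'(x_*)>0$. There are constants $C,c>0$ such that, on $I$,
$$|b_++\kappa b_-|\le C(x-x_*)^2,\qquad \max(b_+,b_-)\ge c\,|x-x_*|.$$
For $t>0$, the inequality $e^u\ge1+u+\frac12\max(u,0)^2$ gives
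$$G_t(x):=e^{tb_+(x)}-1+\kappa\big(e^{tb_-(x)}-1\big)\ \ge\ \Big(\tfrac12\min(1,\kappa)\,c^2t^2-Ct\Big)(x-x_*)^2 .$$
For large $t$, the right side is positive whenever $x\ne x_*$. But (8) gives $\mathbb E[e^{tW}G_t(D)]=0$. Hence $D=x_*$ almost surely, which contradicts the positive area of $K$.

*Case (ii).* Let $\beta_r$ be the leading coefficient of $f_0$. The function
$$v(t)=\operatorname{Var}\big(W+f_0(t+D)-f_0(g(z_0)+D)\big)$$
is a polynomial of degree $2r-2$, with leading coefficient $r^2\beta_r^2\operatorname{Var}(D)>0$. By (8), it equals $\operatorname{Var}(W)$ at every $t\in g(\mathcal Z)$. So $g$ takes at most $2r-2$ values, a contradiction. ∎

### A.4 Proof of Theorem 4: Non-Testability with a Binary Instrument

**Step 1: The reverse functions.** Since $\Delta$ is not constant, there is a point $d_0$ with $\Delta'(d_0)\ne0$ and $\sigma:=\Delta(d_0)\ne0$. Take $z_0=0$ and $\tilde g(z)=\sigma z$, and let $\tilde f$ depend on $y$ only. Then (3) reads
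$$b_1(x)=\Delta(x)-\sigma,\qquad c_1(y)=g(1)-g(0)-\big[\tilde f(y+\sigma)-\tilde f(y)\big].$$
The difference operator maps the polynomials of degree at most four onto those of degree at most three. For any $\kappa\in\mathbb R$, we may therefore choose such an $\tilde f$ with
$$c_1(y)=-y/\Delta'(d_0)+\kappa y^3 .$$
The map $\Phi=\Phi_1$ fixes $(d_0,0)$. Its derivative there has determinant $1$ and trace $2+b_1'(d_0)c_1'(0)=1$. Its eigenvalues are $e^{\pm i\pi/3}$, which satisfy the condition in Theorem B.

**Step 2: The twist condition.** Let $\Phi^0$ be the map obtained with $\kappa=0$. Then
$$\Phi(x,y)=\Phi^0(x,y)+\kappa\,(y+b_1(x))^3\,(1,0).$$
Use a real-linear complex coordinate $w$, centered at the fixed point, in which the linear part is $\lambda w$. The vector $(1,0)$ corresponds to a complex number $m\neq0$. Also,
$$y+b_1(x)=qw+\bar q\bar w+O(|w|^2)$$
for some $q\ne0$.

Thus $\kappa$ does not affect the linear and quadratic coefficients of $\Phi$, and it adds $3\kappa mq^2\bar q$ to the coefficient of $w^2\bar w$. So $\beta$ is a non-constant affine function of $\kappa$. Fix $\kappa$ with $\beta\ne0$.

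**Step 3: An invariant density.** Theorem B gives uncountably many disjoint invariant simple closed curves around $(d_0,0)$, inside a bounded disc. Their interiors are strictly nested. They are also invariant, because $\Phi$ is a homeomorphism of the plane.

Order the interiors by area. An uncountable set of real numbers contains a subset ordered like the rationals. We may therefore select interiors $D_r$, for $r\in\mathbb Q\cap(0,1)$, with $\overline{D_r}\subset D_{r'}$ whenever $r<r'$. As in Urysohn's lemma, the function
$$u(w)=\inf\big(\{r:w\in D_r\}\cup\{1\}\big)$$
is continuous. It is $\Phi$-invariant, and $1-u$ is compactly supported and positive near $(d_0,0)$.

Let $\rho$ be $1-u$ normalized to have integral one, and set $p(d,e)=\rho(d,\,e+a_0(d))$. By Lemma 1, $(\tilde g,\tilde f)$ gives a reverse model. In it, $Z$ is a valid IV, since $\sigma\ne0$ and $\tilde f$ does not involve $z$.

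Finally, the support of $\delta$ contains a neighborhood of $d_0$, on which $\Delta$ is not constant. Hence $N=2$. ∎

### A.5 Proof of Theorem 5: Level and Power

Suppose that $R_\vartheta\perp\!\!\!\perp Z$. The matrices $K_\vartheta$ and $K_Z$ are then independent. The expectation of each has unit diagonal and a constant off-diagonal entry in $[0,1]$. Hence $\mathbb E[PK_\vartheta P]=uP$ and $\mathbb E[PK_ZP]=vP$ for some $u,v\in[0,1]$, and
$$\mathbb E\,T_n\le n^{-2}uv\operatorname{tr}P\le 1/n.$$
Since $T_n\ge0$, Markov's inequality gives the level.

For the power, note that $n^{-2}\operatorname{tr}(K_\vartheta PK_ZP)$ is the squared Hilbert–Schmidt norm of the empirical cross-covariance of the kernel features of $R_\vartheta$ and $Z$. These features and their tensor product are bounded and continuous in $\vartheta$. The strong law of large numbers applies in the separable Banach space of continuous Hilbert-valued functions on $\Theta$. It gives almost sure uniform convergence to $\operatorname{HSIC}(R_\vartheta,Z)$.

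This limit is continuous in $\vartheta$. With Gaussian kernels it vanishes only under independence, so it is positive on $\Theta$ when the model is not reversible. By compactness, $T_n$ converges almost surely to a positive number, while the threshold tends to zero. ∎
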